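# Minimax Rates for Betti Numbers from Sparse Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard estimators of the homology of a manifold need a sample that covers it. If the manifold consists of $N$ patches of the size of its reach, this takes order $N\log N$ points. We study what can be learned from $n\le N$ points, when most patches may be empty. We show that each Betti number can be estimated with error $o(N)$ if and only if $n\gg N/\log N$. The threshold is the same under bounded noise, clutter, and Gaussian noise at any fixed multiple of the reach. We also find the minimax rates. With $s=(n/N)\log N$, the optimal error is of order $N/s$ for the number of clusters and for all Betti numbers of curves and surfaces. For the intermediate Betti numbers of a manifold of dimension at least three in $\mathbb R^D$, it is $N/s^{1/D}$ up to powers of $\log s$. Thus the ambient dimension determines the exponent even in the absence of noise.

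## 1 Introduction

Suppose that we observe $n$ random points from an unknown $d$-dimensional manifold $M\subset\mathbb R^D$. Its Betti numbers $\beta_0(M),\dots,\beta_d(M)$ count its clusters, loops and higher dimensional holes. If $M$ has reach at least $\tau$ and the sampling density is at least $a$, the size of the problem is

$$N=\frac1{a\tau^d}.$$

The manifold can be covered by $O(N)$ balls of radius $\tau$, and each Betti number ranges up to order $N$.

Balakrishnan, Rinaldo, Sheehy, Singh and Wasserman [3] gave the first minimax bounds for recovering the homology exactly. They call the smallest $\tau$ at which this is possible the *resolution*. It is of order $(\log n/n)^{1/d}$, which corresponds to $n\asymp N\log N$ [4, 17]. The obstruction is a single unobserved patch, which may hide one handle or one small component.

That obstruction changes a Betti number by only $O(1)$. It leaves open whether we must see a manifold in order to measure how much topology it has. To answer this, we bound

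$$R_n(\beta_k)=\inf_{\hat\beta}\ \sup_{Q\in\mathcal Q}\ \frac1N\,\mathbb E_{Q^n}\bigl|\hat\beta-\beta_k(M)\bigr|$$

over classes $\mathcal Q$ of sampling distributions. The sample complexity is $n(\epsilon)=\min\{n:R_n\le\epsilon\}$.

In the model of [3], we prove that $R_n(\beta_k)\to0$ exactly when $n\log N/N\to\infty$. The resolution for estimating Betti numbers is therefore $(n\log n)^{-1/d}$. Near this threshold, only a vanishing volume of $M$ lies within distance $\tau$ of the data. If the density is also bounded above, a power of $N$ smaller than one suffices for each fixed $\epsilon$.

Above the threshold there are three different rates, listed in Table 1. The last one contrasts with exact recovery, whose exponents do not involve $D$.

| Quantity | $n(\epsilon)$, density bounded below | $n(\epsilon)$, density bounded above and below |
|---|---|---|
| Euler characteristic, $d$ even | $\log^2(1/\epsilon)\,N/\log N$ | at most $N^{1-c/\log^2(1/\epsilon)}$ |
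| $\beta_0,\beta_d$, and every $\beta_k$ if $d\le2$ | $\epsilon^{-1}N/\log N$ | $N^{1-\Theta(\epsilon)}$ |
| $\beta_k$ with $0<k<d$ and $d\ge3$ | $\epsilon^{-D+o(1)}N/\log N$ | $N^{1-\epsilon^{D+o(1)}}$ |

*Table 1: Our results, for small $\epsilon$ and $N\ge N_0(\epsilon)$.*

### 1.1 Related Work

Niyogi, Smale and Weinberger [17] showed that a union of balls around a dense sample has the homology of $M$. Later work sharpened the sampling conditions [2] and studied complexes of shrinking radius on a fixed manifold [5, 13]. In these results the sample is dense at the scale of the reach. We know of no earlier minimax rates for Betti numbers when it is not.

The case $d=0$ of our problem is support size estimation. There the threshold $N/\log N$ is due to Valiant and Valiant [20] and the minimax rate to Wu and Yang [21]; see also [18]. We borrow their use of unbiased estimates of smooth approximations, and of moment matching. Support size is a sum over individual symbols, whereas a Betti number depends on how many patches fit together. Both bounds therefore need further ideas.

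Klusowski and Wu [16] estimate the number of components of a graph from vertices sampled at a known, uniform rate. Their optimal rates concern chordal graphs. Their lower bound using long cycles is the closest predecessor of our lower bound for clusters.

With *query* access to neighborhoods, components can be counted by truncated search [7], and the Betti numbers of bounded degree complexes can be approximated in characteristic zero [8]. Conversions from queries to uniform samples appear in property testing [10]. Our upper bounds rest on such a conversion for an unknown density, together with the near additivity of Betti numbers used in [22].

Our main lower bound builds manifolds from linear codes, an idea found in [11, 19]. Its layout follows the Kolmogorov–Barzdin principle [14], and its exponent parallels the tradeoff for geometrically local codes in [6].

*Outline.* Section 2 gives the model, and Section 3 reduces homology to a computation on a grid. Section 4 develops our two general tools. Section 5 derives the rates. The Appendix contains the remaining proofs.

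## 2 Statistical Model

**Notation.** We fix $1\le d<D$ with $D\ge3$, and constants $a>0$ and $A\ge1$. Positive constants $c,C,c_1,\dots$ depend only on $d,D,A$, and unnumbered ones may change between expressions. All results hold for $\tau\le\tau_0(a,A,d,D)$. We write $B_r(x)$ for a Euclidean ball.

**Manifold Assumptions.** The manifold $M\subset[0,1]^D$ is smooth, compact, without boundary and possibly disconnected. Its reach, called the condition number in [3], is at least $\tau$. The class $\mathcal P$ consists of all distributions on such manifolds with density $p\ge a$ with respect to volume. The subclass $\mathcal P_A$ also requires $p\le Aa$.

For $1\le n\le N$ define

$$\lambda=\frac nN,\qquad 
\Lambda=\begin{cases}1/\lambda&\text{for }\mathcal P,\\ \log(e/\lambda)&\text{for }\mathcal P_A,\end{cases}\qquad 
s=\max\Bigl\{2,\frac{\log N}{\Lambda}\Bigr\}.$$

Then $\Lambda\ge1$ and $s\le\log N$. All our rates are functions of $s$.

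**The Noise Models.** The observations are independent with law $Q$, obtained from $X\sim P$ as follows.

*Noiseless.* Here $Q=P$. This is the model unless we say otherwise.

*Bounded noise.* Here $Q$ is the law of $X+\xi$ with $|\xi|\le\tau/2000$. The law of $\xi$ given $X$ is arbitrary and unknown. After a constant change in $a$, this covers the tubular model of [3] for tubes of at most this radius.

*Clutter and additive noise.* Here $Q=(1-\pi)U+\pi\,\mathrm{Law}(X+\tau\xi)$, where $U$ is uniform on $[0,1]^D$ and $\xi\sim\Phi$ is independent of $X$. Both $\pi\in(0,1]$ and $\Phi$ are fixed and known, and the Fourier transform of $\Phi$ has no zeros. This includes pure clutter, and Gaussian noise whose standard deviation is any fixed multiple of $\tau$.

In all proofs we dilate space by $1/\tau$. The reach is then at least $1$, the density is at least $1/N$, and $\mathrm{vol}(M)\le N$.

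## 3 Homology

As in [3], coefficients are in $\mathbb Z_2$. We write $\beta_k=\dim H_k$ and $\chi=\sum_k(-1)^k\beta_k$. Poincaré duality gives $\beta_k(M)=\beta_{d-k}(M)$. See [15] for the topological background.

Put $r=1/25$ and $\delta=r^2$. We use four standard facts.

* **(G1)** The reach is at least $1$ if and only if $\mathrm{dist}(y-x,T_xM)\le|y-x|^2/2$ for all $x,y\in M$ [9, Theorem 4.18]. Hence distinct components are at least $2$ apart.
* **(G2)** Geodesics have curvature at most $1$ [17, Proposition 6.1]. Hence $\mathrm{dist}(x+v,M)\le|v|^2/2$ for $v\in T_xM$.
* **(G3)** For $x\in M$ and $\rho\le1/4$, we have $c\rho^d\le\mathrm{vol}(M\cap B_\rho(x))\le C$. The lower bound is [17, Lemma 5.3]. For the upper bound, the normal tube of radius $1/2$ over this set is embedded, has Jacobian at least $2^{-d}$, and lies in a unit ball.
* **(G4)** If a finite set has Hausdorff distance less than $\delta$ from $M$, the union of balls of radius $1/2$ around it deformation retracts to $M$ [17, Proposition 7.1].

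Partition $\mathbb R^D$ into a grid of cubes of diameter $\delta/3$, called *cells*, and identify each cell with its center. By (G3), at most $CN$ cells are within $\delta$ of $M$. A set of cells is *good* if its Hausdorff distance from $M$ is less than $\delta$.

For a finite set $S$ of cells, let $\beta_k(S)$ be the Betti number of its Čech complex at radius $1/2$. Given an integer $\ell\ge1$, let $I_z$ be the box of $\ell^D$ cells with lowest corner $z$.

**Lemma 1.** *If $S$ differs from a good set in $j$ cells, then $|\beta_k(S)-\beta_k(M)|\le Cj$ and*

$$\Bigl|\ell^{-D}\sum_z\beta_k(S\cap I_z)-\beta_k(M)\Bigr|\le C\,(j+N/\ell).$$

*Proof.* Good sets have the Betti numbers of $M$, by (G4) and the Nerve Theorem. Each cell lies in at most $C$ simplices, and adding one simplex changes a Betti number by at most one. This gives the first claim.

The boxes $I_z$ form $\ell^D$ partitions of the grid. A given simplex is split by at most a fraction $C/\ell$ of them. Deleting the simplices split by one partition leaves the disjoint union of the complexes in its boxes. Now average over the partitions and use $|S|\le CN+j$. ∎

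## 4 Techniques

### 4.1 Techniques for lower bounds

We apply Le Cam's method to two priors, each made of many independent copies of a small random manifold.

A *gadget* is a family of closed $d$-manifolds

$$M_b=M_*\cup M_{1,b_1}\cup\dots\cup M_{J,b_J},\qquad b\in\{0,1\}^J,$$

with reach at least $1$ and volume at most $V$, all contained in one ball of radius $V$. The pieces of $M_b$ overlap only in null sets. Every *switch* $M_{i,b_i}$ has the same constant volume $w$. The gadget comes with distributions $\nu_0,\nu_1$ for $b$ and an integer $1\le K\le J$ satisfying three conditions.

* **(H0)** Under each $\nu_\theta$, the number $\beta_k(M_b)$ is constant. The two values differ by $\Delta>0$.
* **(H1)** Any $K$ coordinates of $b$ have the same joint law under $\nu_0$ and $\nu_1$.
* **(H2)** If each coordinate is revealed independently with probability $p\le p_0=1-e^{-20w}$, the two laws of the revealed data are within total variation distance $p^{K/2}$.

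**Lemma 2.** *There is a constant $C_0$ such that any gadget with $K^2/J\ge C_0s$ and $V\le\log^2N$ gives $R_n(\beta_k)\ge c\Delta/V$.*

*Proof.* Take $G=\lfloor N/(100V)\rfloor$ translates of the gadget. Add a fixed reservoir of spheres with radii in $[1,2]$, whose total volume we choose below. Keep all these objects at least $2$ apart. They fit in the dilated cube, whose side is $(aN)^{1/d}$, because $D>d$.

Let $\mu$ have density $20\lambda u_j$ on the switches of copy $j$, where $u_j\ge1$, and density $20\lambda$ on the rest of the manifold. We observe a Poisson process with intensity $\mu$. We will define priors indexed by $\theta\in\{0,1\}$, independent across copies, for which the two laws of the points in each copy are within total variation distance $N^{-2}$. Put $K'=\lceil C_1\log N\rceil$ for a large constant $C_1$.

*Case 1: the class is $\mathcal P_A$, or $K\ge K'$.* Take $u_j=1$ and $b\sim\nu_\theta$. Choose the reservoir so that the total volume is $N$. Then $\mu/|\mu|$ has density exactly $1/N$.

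Each switch contains a point with probability $p=1-e^{-20w\lambda}$, and an empty switch reveals nothing. Since $p\le\min\{p_0,20w\lambda\}$, we have $\log(1/p)\ge c\log(e/\lambda)$. If $C_0\ge C_1$, then $K\ge C_1\log N/\log(e/\lambda)$. By (H2), the distance is at most $p^{K/2}\le N^{-2}$.

*Case 2: the class is $\mathcal P$ and $K<K'$.* Give the reservoir volume $N/2$. Put $H=1+40(K'/K)^2$. Lemma 8 in the Appendix provides a signed measure $\omega$ on $[1,H]$ with

$$\int u\,d|\omega|=1,\qquad\int d\omega\ge\tfrac12,\qquad\int u^j\,d\omega=0\quad(K<j\le K').\tag{1}$$

In particular $1/2\le\|\omega\|\le1$. Draw $u$ from $|\omega|/\|\omega\|$. Draw $b$ from $\nu_\theta$ where $\omega$ is positive, and from $\nu_{1-\theta}$ where it is negative. The mean Betti numbers of a copy then differ by at least $\Delta/2$.

Since $\mathbb Eu\le2$, we have $V\sum_ju_j\le N/2$ with probability at least $0.96$. On that event $|\mu|\le20n$, so $\mu/|\mu|\in\mathcal P$.

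Given $u$, the number of points in the switches of a copy is Poisson with mean $u\kappa$, where $\kappa=20wJ\lambda$. Each point chooses a switch uniformly. Let $\Pi_{\theta,j}$ be the law of $j$ such points when $b\sim\nu_\theta$. By (H1), $\Pi_{0,j}=\Pi_{1,j}$ for $j\le K$. The difference between the two laws of the data is therefore

$$\frac1{\|\omega\|}\sum_{j>K}\Bigl(\int e^{-u\kappa}\frac{(u\kappa)^j}{j!}\,d\omega\Bigr)(\Pi_{0,j}-\Pi_{1,j}).$$

Expand the exponential. By (1), only powers of $u$ above $K'$ survive, so the distance is at most $\sum_{i>K'}(2H\kappa)^i/i!$. Because $K^2/J\ge C_0\lambda\log N$,

$$H\kappa\le820\,w\lambda K'^2J/K^2\le K'/11$$

when $C_0$ is large. The sum is then at most $2^{-K'}\le N^{-2}$.

*Conclusion.* In both cases the laws of the whole process are within distance $1/N$, while the prior means of $\beta_k(M)$ differ by at least $G\Delta/2$. By Chebyshev's inequality, $\beta_k(M)$ is within $G\Delta/8$ of its mean except with probability $16/G$. Since $|\mu|\ge10n$, the process supplies $n$ independent draws from $\mu/|\mu|$ except with probability $0.01$.

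Apply an estimator of risk $R$ to these draws and select the nearer prior mean. Each error probability of this test is at most

$$0.05+16/G+8RN/(G\Delta).$$

Their sum is at least $1-1/N$. Hence $R\ge c\Delta/V$. ∎

We build switches as follows. Call the last coordinate the height $h$. A *wire* with cross section $F$ is a set $\{(\gamma(h)+y,h):y\in F\}$, where $\gamma$ is smooth and constant near its ends. A switch consists of two wires with

$$\gamma(h)=\pm C\bigl(2\cos\varphi(h)\,e+\sin\varphi(h)\,e'\bigr),$$

where $e,e'$ are distinct horizontal coordinate directions. The angle rises from $0$ to $\pi/2$ and pauses. In state $1$ it continues to $\pi$, so the wires trade places. In state $0$ it returns to $0$ by the reflected motion. Our cross sections are symmetric under coordinate reflections, so the two states have equal volume.

Our gadgets are assembled from translates of finitely many smooth tiles. These occupy boxes with disjoint interiors and approach the faces of the boxes only as straight cylinders. Two nearby points thus lie in one tile or in one cylinder. By (G1), a fixed dilation makes the reach at least $1$.

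### 4.2 Techniques for upper bounds

We first design a local algorithm that may probe any cell repeatedly. We then estimate its expected output from the sample, without any probing. Everything in this subsection also holds with bounded noise.

Use a $\mathrm{Poi}(n/2)$ number of observations. The cell counts $n_z$ are then independent Poisson variables with means $\mu_z=nQ(z)/2$. A cell with $\mu_z>0$ is within $\delta$ of $M$.

Call $z$ *heavy* if $\mu_z\ge c_1\lambda$. For $x\in M$, (G3) gives $Q(B_{2\delta/3}(x))\ge c/N$. We can therefore choose $c_1$ so that the heavy cells form a good set.

**Lemma 3.** *There is a function $v$ with $v(0)=1$, $v(\mu_z)\in[0,1]$ for all cells, and $v(\mu_z)\le1/2$ for heavy cells. For each integer $l\ge0$ there is a function $h_l$ with*

$$h_l(0)=1,\qquad\mathbb E\,h_l(n_z)=v(\mu_z)^l,\qquad\|h_l(n_z)\|_2\le e^{Cl^2\Lambda}.$$

*These functions do not depend on $Q$.*

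The proof is in Appendix A.1. Now introduce independent *levels* $L_z\in\{1,2,\dots,\infty\}$ with

$$\mathbb P(L_z>l)=v(\mu_z)^l.$$

The levels are not observed. Cells of mass zero have level $\infty$, and the level of a heavy cell has a geometric tail. Adding the missing heavy cells to $S_l=\{z:L_z\le l\}$ makes it good. Hence

$$S_l\text{ differs from a good set in at most }C2^{-l}N\text{ cells in expectation.}\tag{2}$$

A *query* $(z,l)$, with $l\ge1$, asks whether $L_z\le l$ and costs $l^2$. A *local rule with budget $q$* assigns to each cell $z$ a deterministic adaptive algorithm, chosen without knowledge of $Q$. On every run this algorithm:

1. queries only cells within distance $q$ of $z$, at total cost at most $q$;
2. outputs a number $f_z$ with $|f_z|\le q$;
3. outputs $0$ if no query is answered yes.

**Lemma 4 (Simulation).** *There are constants $c_2,s_0$ with the following property. Let $s\ge s_0$ and $q=c_2s$, and let $\Psi$ be a Betti number or $\chi$. For every local rule with budget $q$,*

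$$R_n(\Psi)\le\sup_Q\frac1N\Bigl|\mathbb E\sum_zf_z-\Psi(M)\Bigr|+CN^{-1/4}.$$

*Proof.* The algorithm at $z$ is a decision tree with at most $2^q$ leaves. Discard leaves with contradictory answers. Every other leaf is an event

$$\bigcap_y\{i_y<L_y\le j_y\},$$

where $y$ runs over the queried cells and $0\le i_y<j_y\le\infty$. With the convention $h_\infty=0$, its probability is the expectation of

$$\prod_y\bigl(h_{i_y}(n_y)-h_{j_y}(n_y)\bigr).\tag{3}$$

The squares of the finite indices sum to at most $q$. By independence and Lemma 3, the product has $L^2$ norm at most $e^{Cq\Lambda}$.

Let $\hat f_z$ be the sum over leaves of the output times (3). Then $\mathbb E\hat f_z=\mathbb Ef_z$ and $\|\hat f_z\|_2\le e^{Cq\Lambda}$.

A leaf with nonzero output has some finite $j_y$, and that factor vanishes when $n_y=0$. Thus $\hat f_z=0$ unless an occupied cell lies within distance $q$ of $z$. At most $Cq^DN$ terms can be nonzero, and each is independent of all but $Cq^D$ others. For small $c_2$,

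$$\mathrm{Var}\sum_z\hat f_z\le Ne^{Cq\Lambda}\le N^{3/2}.$$

Our estimator is $\sum_z\hat f_z$, clipped to the range $[-CN,CN]$ of $\Psi$. We output $0$ if the Poisson sample size exceeds $n$. This adds at most $Ce^{-cn}$ to the risk, which is negligible because $s>2$ implies $n\ge\sqrt N$. ∎

The term $N^{-1/4}\le e^{-s/4}$ is dominated by every rate below. When $s$ is bounded, the estimator $0$ gives the stated upper bounds. We may therefore assume that $q$ exceeds any given constant.

## 5 Minimax Rates

Throughout Theorems 1–3, we assume $1\le n\le N$.

### 5.1 The Euler Characteristic

**Theorem 1.** *For both $\mathcal P$ and $\mathcal P_A$, we have $R_n(\chi)\le Ce^{-c\sqrt s}$. For $\mathcal P$ and even $d$, we also have $R_n(\chi)\ge ce^{-C\sqrt s}$.*

**Lower Bound.** Place $N'=\lfloor N/\mathrm{vol}(S^d)\rfloor$ unit spheres at least $2$ apart. A distribution on $N'$ symbols whose nonzero masses are at least $1/N'$ defines a member of $\mathcal P$. Its Euler characteristic is twice its support size.

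Wu and Yang [21, Theorem 1] show that the minimax squared error for support size, divided by $N'^2$, is

$$\exp\Bigl(-\Theta\bigl(\sqrt{n\log N'/N'}\vee n/N'\vee1\bigr)\Bigr).$$

Their alphabet is unrestricted, but random relabeling reduces it to $N'$ symbols. For estimates in $[0,N']$, normalized absolute error is at least normalized squared error. The bound follows.

**Upper Bound.** Let $f_z=\sum_\sigma(-1)^{\dim\sigma}$, summed over the simplices of the Čech complex of $S_l$ whose lexicographically first vertex is $z$. This costs $Cl^2$, so we can take $l\asymp\sqrt q$. Since $\sum_zf_z=\chi(S_l)$, Lemma 1 and (2) bound the bias by $C2^{-l}N$. Apply Lemma 4. ∎

### 5.2 Clusters, Curves and Surfaces

**Theorem 2.** *Suppose that $k\in\{0,d\}$, or that $0\le k\le d\le2$. For both $\mathcal P$ and $\mathcal P_A$,*

$$c/s\le R_n(\beta_k)\le C/s.$$

**Lower Bound.** In $\mathbb R^3$, run two strands through $J$ consecutive switches, and join each top position to the same bottom position. The resulting curve has two components if $\sum_ib_i$ is even and one otherwise.

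For $d\ge2$, replace the curve by the boundary of a thin tube around it in $\mathbb R^{d+1}$. This preserves the number of components. When $d=2$ the components are tori, so $\beta_1=2\beta_0$.

Let $\nu_\theta$ be uniform on the vectors of parity $\theta$. Then (H0) holds with $\Delta\ge1$, and (H1) holds with $K=J-1$. The distance in (H2) is $p^J$. Finally, $V\le CJ$. Apply Lemma 2 with $J=\lceil4C_0s\rceil$.

**Upper Bound.** We explore a component until the cells found certify that it is complete. Say that a set $E$ of cells *surrounds* $z$ if, for some $d$-dimensional subspace $\Pi$, every point of $z+(\Pi\cap B_r(0))$ is within $3r^2$ of $E$. The next lemma is proved in Appendix A.2.

**Lemma 5.** *Let $z$ be within $\delta$ of $M$.*

1. *The heavy cells within distance $1$ of $z$ surround $z$.*
2. *If $E$ lies within $\delta$ of $M$ and surrounds $z$, then $\mathrm{dist}(y,E)<r$ for every $y\in M$ with $|y-z|\le r$.*

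Order the cells by level, breaking ties lexicographically.

> **Algorithm EXPLORE$(z)$**
>
> 1. Query $(z,1),(z,2),\dots$ until $L_z$ is known. Set $E=\{z\}$.
> 2. Process each cell $y\in E$ once. For $l=1,2,\dots$, query all cells within distance $1$ of $y$ at level $l$, and add those answering yes to $E$. Stop processing $y$ when $l\ge L_z$ and these cells surround $y$.
> 3. Output $1$ if $z$ is the first cell of $E$, and $0$ otherwise.
>
> If a query would exceed the budget $q$, abort and output $0$.

This is a local rule. Consider a run that does not abort. By (G1), all of $E$ lies within $\delta$ of one component $M'$. By Lemma 5(2), the continuous function $\mathrm{dist}(\cdot,E)$ never equals $r$ on $M'$. It is less than $r$ somewhere on $M'$, hence everywhere.

Every cell within $\delta$ of $M'$ has therefore been queried at all levels up to $L_z$. The output is $1$ exactly when $z$ is the first such cell, which we call the *leader* of $M'$. Thus $\beta_0(M)-\sum_zf_z$ is the number of leaders whose runs abort.

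Let $L_y^*$ be the largest level of a heavy cell within distance $1$ of $y$. In the run from a leader $z$ we have $L_y^*\ge L_z$. By Lemma 5(1), processing $y$ ends by level $L_y^*$ and costs at most $C(L_y^*)^3$. The same bound with $y=z$ covers step 1.

Since $\mathbb E(L_y^*)^3\le C$, the runs from all leaders would have total expected cost at most $CN$ if none were aborted. In expectation, at most $CN/q$ of them exceed the budget. Lemma 4 gives the result for $\beta_0=\beta_d$. For surfaces, use $\beta_1=2\beta_0-\chi$ and Theorem 1. ∎

### 5.3 Intermediate Betti Numbers

**Theorem 3.** *Let $d\ge3$ and $0<k<d$. For both $\mathcal P$ and $\mathcal P_A$,*

$$c\,s^{-1/D}(\log s)^{-2-5/D}\ \le\ R_n(\beta_k)\ \le\ C\,s^{-1/D}(\log s)^{2/D}.$$

**Lower Bound.** A cube of side $\ell$ can hold about $\ell^{D-1}$ wires with arbitrary connections. We use them to encode a system of linear equations. Up to logarithms, its solution space has dimension either $0$ or $\ell^{D-1}$, and deciding which requires seeing $\ell^D$ switches.

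By duality we may assume $k\le d/2$. A *system* is a set of homogeneous linear equations over $\mathbb Z_2$, viewed as a bipartite graph $\Gamma$ on variables and equations, with all degrees in $\{1,2,3\}$. Let $\mathrm{sol}(\Gamma)$ be the dimension of its solution space.

A *switched system* has $J_0$ disjoint pairs of marked edges. For $x\in\{0,1\}^{J_0}$, we obtain $\Gamma_x$ by exchanging the equation ends of pair $i$ whenever $x_i=1$. We require that all $\Gamma_x$ have the same number of components. The next two lemmas are proved in Appendices A.3 and A.4.

**Lemma 6.** *Given a switched system with at most $c\ell^{D-1}$ nodes, there are manifolds $M_b$, $b\in\{0,1\}^{J_0\times\ell}$, of the form in Section 4.1 with $V\le C\ell^D$, such that*

$$\beta_k(M_b)=\beta_*+\iota\,\mathrm{sol}(\Gamma_x),\qquad x_i=\sum_{j=1}^\ell b_{ij}\bmod2.$$

*Here $\beta_*$ and $\iota\in\{1,2\}$ do not depend on $b$.*

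Let $\mathbb F$ be the field with $m=2^t\ge4$ elements, identified with $\mathbb Z_2^t$ by a basis. Let $\mathrm{RS}_j$ be the Reed–Solomon code of functions on $\mathbb F$ given by polynomials of degree less than $j$.

**Lemma 7.** *There is a switched system with $O(mt^3)$ nodes, whose $J_0=mt^2$ bits are the entries of binary $t\times t$ matrices $(x_\alpha)_{\alpha\in\mathbb F}$, such that*

$$\mathrm{sol}(\Gamma_x)=\dim_{\mathbb Z_2}\bigl\{f\in\mathrm{RS}_{m/4}:\ (x_\alpha f(\alpha))_\alpha\in\mathrm{RS}_{m/2}\bigr\}.$$

Apply Lemma 6 to this system with $\ell\asymp(mt^3)^{1/(D-1)}$. To define $\nu_\theta$, draw $g$ uniformly from $\theta X^{m/2}+\mathrm{RS}_{m/4}$, and let $x_\alpha$ be the matrix of multiplication by $g(\alpha)$. For each bit of $x$, independently choose a chain of $\ell$ bits uniformly subject to having that parity. Thus $J=mt^2\ell$. Put $K=m\ell/4$.

*Condition (H0).* If $\theta=0$, every $f\in\mathrm{RS}_{m/4}$ is a solution. If $\theta=1$ and $f\ne0$, the degree of $gf$ lies in $[m/2,m)$, so $f$ is not a solution. Hence $\Delta\ge mt/4$.

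*Condition (H1).* A partly revealed chain is uniform whatever its parity. A set of $K$ coordinates contains at most $m/4$ complete chains. Under both priors, any $m/4$ values of $g$ are independent and uniform.

*Condition (H2).* Call $\alpha$ exposed if one of its $t^2$ chains is fully revealed. These events are independent, each of probability at most $t^2p^\ell$. The two laws agree unless more than $m/4$ values are exposed. Their distance is therefore at most

$$2^m(t^2p^\ell)^{m/4}=(16t^2p^{\ell/2})^{m/4}\,p^{K/2}\le p^{K/2}$$

once $m$ exceeds a constant $m_0$.

We have $K^2/J=m\ell/(16t^2)\asymp\ell^D/t^5$. Choose the least power of two $m\ge m_0$ for which this is at least $C_0s$. Then $t\le C\log s$ and $\ell^D\le Cst^5$, so $V\le\log^2N$. Lemma 2 gives

$$R_n(\beta_k)\ge\frac{c\,mt}{\ell^D}\ge\frac c{\ell t^2}\ge c\,s^{-1/D}(\log s)^{-2-5/D}.$$

**Upper Bound.** Let $f_z=\ell^{-D}\beta_k(S_l\cap I_z)$, which costs $\ell^Dl^2$. By Lemma 1 and (2), the bias is at most $CN(2^{-l}+1/\ell)$. Take $l=\lceil\log_2q\rceil$ and $\ell=\lfloor(q/l^2)^{1/D}\rfloor$, and apply Lemma 4. ∎

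Solving these bounds for $n$ gives Table 1. Since the risk is nonincreasing in $n$, we also obtain the threshold without the restriction $n\le N$.

**Corollary 1.** *Let $0\le k\le d$ and $\tau\to0$. On $\mathcal P$, we have $R_n(\beta_k)\to0$ if and only if $n\log N/N\to\infty$. On $\mathcal P_A$, this holds if and only if $n\ge N^{1-o(1)}$.*

### 5.4 Noise

**Theorem 4.** *Theorems 1–3 hold unchanged under bounded noise. Under clutter and additive noise, with $P\in\mathcal P$ and $0\le k\le d$, we have $R_n(\beta_k)\to0$ as $\tau\to0$ if and only if $n\log N/N\to\infty$.*

**Lower Bound.** The bounded noise model contains the noiseless one. Clutter and additive noise have known laws and can be added to a noiseless sample. Neither model can therefore have smaller risk.

**Upper Bound.** Our upper bounds used the data only through Section 4.2, which allows bounded noise. Clutter and additive noise are treated in Appendix A.5. ∎

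## 6 Conclusion

The Betti numbers of a manifold can be estimated from a sample that misses almost all of it. The threshold $N/\log N$ is common to all degrees, but the rates differ. Counting clusters has an exponent free of dimension, while counting the loops of a three-dimensional manifold has exponent $1/D$.

The error is measured relative to $N$, so the results concern manifolds with many topological features. The constants are large, and the two sides of Theorem 3 differ by a power of $\log s$. Under clutter and additive noise we have found the threshold but not the rate.

## A Appendix

### A.1 Analytic lemmas

**Lemma 8.** *For integers $1\le K<K'$ and $H=1+40(K'/K)^2$, there is a signed measure on $[1,H]$ satisfying (1).*

*Proof.* Suppose that $g\in\mathrm{span}\{u^K,\dots,u^{K'-1}\}$ satisfies $|g(u)-1/u|<1/2$ on $[1,H]$. Then $|g|\le3/2$ there, and $g(1)>1/2$.

Write $u=1+(H-1)\sin^2(\zeta/2)$. As a function of $\zeta$, the polynomial $g$ is trigonometric of degree at most $K'$. The maximum principle gives $|g(u)|\le\frac32e^{K'|\mathrm{Im}\,\zeta|}$ for complex $\zeta$. If $|u|=9$, then

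$$|\mathrm{Im}\,\zeta|\le2|\sin(\zeta/2)|\le2\sqrt{10/(H-1)}=K/K'.$$

Applying the maximum principle to $g(u)/u^K$ gives $|g(1)|\le\frac32(e/9)^K<1/2$, a contradiction.

So $1/u$ has uniform distance at least $1/2$ from this span. By the Hahn–Banach and Riesz theorems, some signed measure $\eta$ of norm one annihilates the span and has $\int u^{-1}d\eta\ge1/2$. Take $d\omega=u^{-1}d\eta$. ∎

**Lemma 9.** *Let $g$ be entire and real on the real line, with $|g(\zeta)|\le\exp(2\gamma|\mathrm{Im}\sqrt\zeta|)$. Let $h(j)$ be the $j$th derivative of $e^\zeta g(\zeta)$ at $0$. Then $\mathbb Eh(\mathrm{Poi}(\mu))=g(\mu)$ for all $\mu\ge0$, and $|h|\le3e^{\gamma^2}$.*

*Proof.* The identity is the Taylor expansion of $e^\mu g(\mu)$, and $|h(0)|\le1$. For $j\ge1$, put $\zeta=je^{i\varphi}$ with $|\varphi|\le\pi$, and $y=\sqrt j\,|\sin(\varphi/2)|$. Then

$$\log|e^\zeta g(\zeta)|\le j-2y^2+2\gamma y\le j+\gamma^2-j\varphi^2/\pi^2.$$

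Cauchy's formula and $j!\le e\sqrt j\,(j/e)^j$ give

$$|h(j)|\le j!\,j^{-j}e^{j+\gamma^2}\frac{\sqrt\pi}{2\sqrt j}\le3e^{\gamma^2}.\qquad∎$$

*Proof of Lemma 3.* Take $h_0=1$, and write $\mathrm{sinc}\,y=(\sin y)/y$.

For $\mathcal P$, let $v(\mu)=\mathrm{sinc}^2\sqrt{2\mu/(c_1\lambda)}$. This lies in $[0,1]$ and is at most $1/2$ for $\mu\ge c_1\lambda$. Since $|\mathrm{sinc}\,y|\le e^{|\mathrm{Im}\,y|}$, Lemma 9 applies to $v^l$ with $\gamma^2=2l^2/(c_1\lambda)$.

For $\mathcal P_A$, (G3) gives $\mu_z\le C_2\lambda$ for some $C_2\ge1$. Let $v(\mu)=(1-\mu/(C_2\lambda))^{j_0}$ with $j_0=\lceil C_2/c_1\rceil$. Obtain $h_l(j)$ from the polynomial $v(\mu)^l$ by replacing each $\mu^i$ with $j(j-1)\cdots(j-i+1)$. This is unbiased, and

$$|h_l(j)|\le\lambda^{-j_0l}(1+j)^{j_0l}\le\lambda^{-j_0l}(j_0l)!\,e^{1+j}.$$

The norm bound follows from $\mathbb Ee^{2n_z}\le C$. ∎

### A.2 Proof of Lemma 5

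Choose $x\in M$ with $|x-z|\le\delta=r^2$, and let $T=T_xM$.

For $v\in T$ with $|v|\le r$, (G2) puts $z+v$ within $3r^2/2$ of $M$. It is thus within $3r^2$ of a heavy cell. This proves the first claim.

For the second, let $\Pi$ be the subspace in the definition, and let $e\in\Pi$ be a unit vector. The point $x+re$ is within $5r^2$ of a point of $M\cap B_{2r}(x)$. By (G1), $\mathrm{dist}(e,T)\le7r$. Since $\Pi$ and $T$ have equal dimension, every unit vector of $T$ is also within $7r$ of $\Pi$.

Now let $y\in M$ with $|y-z|\le r$. Then $|y-x|\le2r$, and (G1) gives

$$\mathrm{dist}(y-z,\Pi)\le r^2+2r^2+14r^2.$$

The projection of $y-z$ onto $\Pi$ has length at most $r$. Hence $\mathrm{dist}(y,E)\le20r^2<r$. ∎

### A.3 Proof of Lemma 6

We build a compact $(d+1)$-manifold $W$ and take $M_b=\partial W$. Since $d\ge3$ and $k\le d/2$, we have $d-k-1\ge1$. Write points of $\mathbb R^d$ as $(y,y')\in\mathbb R^{k+1}\times\mathbb R^{d-k-1}$. For a small constant $\rho$, let

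$$\Omega=\{(|y|-1)^2+|y'|^2\le\rho^2\}\subset\mathbb R^d\subset\mathbb R^{D-1}.$$

This set retracts to $S^k$. Each edge of the system becomes a wire with cross section $\Omega$.

**The nodes.** For $j\ge2$ and $p\in\{1,2,3\}$, let $Y_p^j\subset\mathbb R^j\times(-\infty,0]$ be a smooth thickening of a planar comb with $p$ teeth. It is a topological ball. Near height $0$ it consists of $p$ disjoint vertical cylinders over unit balls centered on the last axis of $\mathbb R^j$. Its lateral boundary is a smooth $j$-sphere with $p$ open discs removed.

For a variable of degree $p$, place the lateral boundary of $Y_p^{k+1}$ in $\{y'=0\}$, and take its closed $\rho$-neighborhood in $\mathbb R^d\times(-\infty,0]$. This piece has $p$ *ports* at height $0$, each a translate of $\Omega$. The only relation among their $k$-dimensional classes is that the sum of all $p$ is zero.

For an equation of degree $p$, take

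$$\{(y,y',h):(|y|-1,y',h)\in\rho Y_p^{d-k}\}$$

and turn it upside down. This is $S^k$ times a ball. It also has $p$ ports that are translates of $\Omega$, and each represents the generator of its $H_k$.

**The layout.** Divide a horizontal cube into $\ell^{D-1}$ sites of large constant side. Place variables in the bottom layer and equations in the top layer, giving each node its own block of $3^{D-1}$ sites. Use short wires to slide its ports apart, along the axis on which they lie, to the centers of distinct sites.

Every permutation of the grid $\{1,\dots,\ell\}^{D-1}$ is a product of $O(\ell)$ rounds of disjoint transpositions of neighbors. This follows from two bounds on routing numbers in [1]: $\mathrm{rt}(\text{path on }\ell\text{ vertices})\le\ell$ and $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$. We realize each round in one layer. A transposition uses a switch fixed in state $1$, with any absent wires omitted.

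First route the two wires of each marked pair to neighboring sites. Pass them through $\ell$ switches in states $b_{i1},\dots,b_{i\ell}$, while the other wires run vertically. Then route all wires to the equations, using the routing appropriate for $b=0$.

The resulting connections are those of $\Gamma_x$. There are $O(\ell^D)$ tiles of finitely many types. After a fixed dilation, $M_b$ has reach at least $1$ and $V\le C\ell^D$.

**The homology.** Every wire identifies its two ports by a translation. The homeomorphism type of $W$ therefore depends only on which ports are joined, and not on the routes or on $D$. Repeating the layout with $D=d+1$ and a larger cube embeds $W$ in $\mathbb R^{d+1}$. The Mayer–Vietoris sequence for $W$ and its complement in $S^{d+1}$, together with Alexander duality, gives

$$\beta_k(\partial W)=\beta_k(W)+\beta_{d-k}(W).\tag{4}$$

Now cut $W$ at a middle height. The lower part retracts to the disjoint variable pieces, and the upper part to the disjoint equation pieces. They meet in one copy of $\Omega$ per edge. Writing $W_v$ for the piece at node $v$, consider the Mayer–Vietoris maps

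$$\phi_j:\bigoplus_{\text{edges}}H_j(\Omega)\longrightarrow\bigoplus_{\text{nodes }v}H_j(W_v).$$

The dimensions of these spaces do not depend on $b$. Exactness gives

$$\beta_j(W)=\dim\mathrm{coker}\,\phi_j+\dim\ker\phi_{j-1}=\text{const}+\dim\ker\phi_j+\dim\ker\phi_{j-1}.$$

The kernel of $\phi_j$ vanishes unless $j\in\{0,k\}$. For $j=0$ it is the cycle space of $\Gamma_x$, whose dimension is fixed because the number of components is fixed. For $j=k$ it consists of the binary edge labelings that are constant at each variable and sum to zero at each equation. This is the solution space of $\Gamma_x$.

Substitution in (4) proves the lemma, with $\iota=2$ if $d-k\in\{k,k+1\}$ and $\iota=1$ otherwise. ∎

### A.4 Proof of Lemma 7

We use the recursion behind the additive fast Fourier transform [12]. Let $Z\subset\mathbb F$ be an additive subgroup with $|Z|\ge2^j$. We claim that the condition "$f:Z\to\mathbb F$ has degree less than $2^j$" can be written with at most $(j+1)|Z|$ linear equations over $\mathbb F$. Each has at most three terms, and all auxiliary unknowns are determined by $f$.

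For $j=0$, equate consecutive values of $f$. For $j\ge1$, choose a nonzero $\zeta\in Z$. The additive map $\psi(\alpha)=\alpha(\alpha+\zeta)$ is two-to-one from $Z$ onto a subgroup $Z'$. The $|Z|$ equations

$$f(\alpha)=f_0(\psi(\alpha))+\alpha f_1(\psi(\alpha))$$

uniquely determine functions $f_0,f_1$ on $Z'$. The polynomials $\psi^i$ and $X\psi^i$, for $i<2^{j-1}$, form a basis of the polynomials of degree less than $2^j$. So $f$ has degree less than $2^j$ exactly when both $f_0$ and $f_1$ have degree less than $2^{j-1}$. Induction proves the claim.

Impose $f\in\mathrm{RS}_{m/4}$ and $f'\in\mathrm{RS}_{m/2}$ in this way. Written over $\mathbb Z_2$, these equations have $O(mt^3)$ terms in total. It remains to impose $f'(\alpha)=x_\alpha f(\alpha)$, which involves $mt^2$ products of a switch bit $x$ and a binary variable $y$.

For each such product, introduce variables $o,y_1,y_2,y_3$ with $o=0$ and $y_1+y_2+y_3=0$. Add the equations

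$$y_1=o,\quad y_2=y\quad\text{if }x=0,\qquad\qquad y_1=y,\quad y_2=o\quad\text{if }x=1.$$

Then $y_1=xy$, and all four new variables are determined. Changing $x$ exchanges the equation ends of two edges. The two equations involved are joined by an unmarked path through $y_1$ and $y_2$, so the exchange preserves the components.

Finally, split long equations using partial sums, and replace each variable with more than three occurrences by a chain of equal copies. Do this in the same way for all $x$. It makes all degrees at most three, preserves the solution dimension and the connecting paths, and leaves $O(mt^3)$ nodes. ∎

### A.5 The upper bound for clutter and additive noise

We may assume $n\le N$ and $\lambda\log N\to\infty$. Fix $\eta\in(0,1)$. Constants $C'$ may depend on $\eta,\pi,\Phi$, but not on $n$ or $N$.

**Step 1: deconvolution.** Let $\psi_0$ be continuous, positive on the open ball $B_{\delta/2}(0)$, and zero elsewhere. Put $\psi=\psi_0\star\psi_0$ and $x_z=N\int\psi(x-z)\,dP(x)$. By (G3), there is a constant $c_3$ such that every set between $\{z:x_z\ge3c_3\}$ and $\{z:x_z>0\}$ is good.

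By Wiener's Tauberian theorem, the functions $x\mapsto\mathbb Eg(x+\xi)$, with $g$ continuous and compactly supported, are dense in $L^1$. Choose one within $\eta$ of $\psi_0$, and set

$$\kappa=\pi^{-1}g\star\psi_0,\qquad y_z=N\int\kappa(y-z)\,dQ(y).$$

Since $\sum_z\psi_0(\cdot-z)\le C$ and the dilated clutter density is at most $\tau^D$,

$$y_z=x_z+e_z+O(C'N\tau^D),\qquad\sum_z|e_z|\le C\eta N.$$

Here $N\tau^D\to0$.

Let $\phi:\mathbb R\to[0,1]$ be continuous, equal to $0$ below $c_3$ and to $1$ above $2c_3$. Form $S$ by including each cell independently with probability $\phi(y_z)$. For small $\tau$, the set $S$ differs from a good set only at cells with $|e_z|\ge c_3/2$. There are at most $C\eta N$ of these.

With $\ell=\lceil1/\eta\rceil$, Lemma 1 gives

$$\Bigl|\sum_zF\bigl((y_{z'})_{z'\in I_z}\bigr)-\beta_k(M)\Bigr|\le C\eta N,$$

where $F=\ell^{-D}\,\mathbb E\beta_k(S\cap I_z)$. The function $F$ is bounded and continuous, is the same for every $z$, and vanishes near the origin.

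**Step 2: approximation.** Let $I_z'$ be the translate by $z$ of a fixed cube, large enough to contain the supports of $\kappa(\cdot-z')$ for all $z'\in I_z$. Put $u_z=NQ(I_z')$, so that $\sum_zu_z\le C'N$. Then $(y_{z'})_{z'\in I_z}=u_z\vartheta_z$, where $\vartheta_z$ is the conditional mean of $(\kappa(Y-z'))_{z'\in I_z}$ given $Y\in I_z'$. It lies in a fixed compact cube $\Theta$.

The function $F(u\vartheta)/u$ belongs to $C_0((0,\infty)\times\Theta)$. Consider finite sums $\sum_\alpha g_\alpha(u)\vartheta^\alpha$ over multi-indices $\alpha$. We require each $g_\alpha$ to be a polynomial without constant term in the functions $v_\gamma(u)=\mathrm{sinc}^2(\gamma\sqrt u)$, $\gamma>0$, and to vanish at $0$ to order greater than $|\alpha|$.

These sums form a subalgebra of $C_0((0,\infty)\times\Theta)$. It separates points and vanishes nowhere, as the functions $v_\gamma(1-v_\gamma)^2$ and $v_\gamma(1-v_\gamma)^2\vartheta_i$ show for small $\gamma$. By the Stone–Weierstrass theorem, one such sum satisfies

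$$\sum_z\Bigl|F(u_z\vartheta_z)-\sum_\alpha u_zg_\alpha(u_z)\vartheta_z^\alpha\Bigr|\le\eta N.$$

**Step 3: estimation.** Use a $\mathrm{Poi}(n/2)$ sample. The count in $I_z'$ has mean $\lambda u_z/2$. As a function of this mean, $ug_\alpha(u)$ satisfies the hypothesis of Lemma 9 up to a constant factor, with $\gamma^2\le C'/\lambda$. Let $h_\alpha$ be the resulting function of the count. By the order of vanishing of $g_\alpha$, it is zero at counts at most $|\alpha|$.

Multiply $h_\alpha$ by the product of the appropriate functions $\kappa(\cdot-z')$, evaluated at $|\alpha|$ distinct randomly chosen observations in $I_z'$. Given the count, these observations are independent. The result is therefore unbiased for $u_zg_\alpha(u_z)\vartheta_z^\alpha$.

Summing over $\alpha$ gives a statistic bounded by $e^{C'/\lambda}$. It vanishes if $I_z'$ is empty, and it is independent of all but $C'$ of the statistics at other cells. The variance of the sum over $z$ is at most

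$$C'e^{C'/\lambda}\sum_z\lambda u_z\le Ne^{C'/\lambda}=N^{1+o(1)}.$$

Clip the sum and remove the Poisson sample size as in Lemma 4. This gives $\limsup R_n(\beta_k)\le C\eta$. Since $\eta$ was arbitrary, $R_n(\beta_k)\to0$. ∎
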